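# Feature Learning Memorizes Sooner: A Square-Root Law for Low-Noise Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-stopping rules for diffusion models assume that the memorization time is proportional to the number $P$ of training points. This law has been derived for kernels. Favero, Sclocchi and Wyart report that their kernel prediction $P/\sigma$, at noise level $\sigma$, also describes a one-hidden-layer ReLU network in the feature-learning regime. We ask what sets the time scale in that network, and prove that the agreement does not survive at large $P$. For Gaussian data in dimension $d\ge 20$, with all weights trained by gradient flow, the training and validation losses separate at time $P^{1/2+\Theta(1/d)}/\sigma$ in the low-noise limit. Training points exert a dry friction on the neurons' kinks, while the weights grow exponentially at a rate controlled by a half-space discrepancy of the dataset. When only the lengths of the neurons are trained, we also determine the time needed to fit the empirical score. In every fixed dimension $d\ge3$ it is $P^{1/2+1/(2d)}\log(1/\sigma)/\sigma$, up to powers of $\log P$.

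## 1 Introduction

An overparameterized diffusion model eventually fits the score of its training set. Favero et al. (2025) and Bonnaire et al. (2025) found that this begins after a training time $\tau_{\rm mem}\propto P$. Favero et al. explain the law through *scorelets*, the localized inward-pointing fields that make up the empirical score at low noise. Under the ReLU neural tangent kernel (NTK), a scorelet has Rayleigh quotient of order $\sigma/P$, which predicts $\tau_{\rm mem}\sim P/\sigma$.

They test this prediction on a one-hidden-layer ReLU network trained on Gaussian data at one noise level. Both exponents appear to hold under mean-field initialization too, where the kernel is free to change. This suggests that the kernel mechanism survives feature learning. We analyze a model of this experiment and find a different mechanism, with the same dependence on $\sigma$ and a different dependence on $P$.

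- We prove a **square-root law** for the onset of memorization under ordinary gradient flow. If $d\to\infty$ with $d=P^{o(1)}$, then $\sigma\tau_{\rm mem}=P^{1/2+o(1)}$ at low noise. For fixed $d\ge20$, the exponent lies between $\frac12+\frac1{2d}$ and $\frac12+\frac8{d-3}<1$.
- We identify the quantity that replaces the Rayleigh quotient. It is a **half-space discrepancy** of the training set, and it acts as an exponential growth rate.
- We show that **fitting the empirical score** takes a further factor $\log(1/\sigma)$. For the flow that trains only neuron lengths, we give matching upper and lower bounds.

The linear law is therefore not universal, even for the architecture on which the scorelet prediction was tested. A stopping time extrapolated linearly from small datasets can arrive after memorization has begun.

## 2 Denoisers and Their Training Dynamics

**Data and network.** The points $x_1,\dots,x_P$ are drawn independently from $\gamma=\mathcal N(0,\mathrm{Id}_d)$. Write $\tilde x=(x,1)$, $u=(w,b)$ and $\phi_u(x)=(u\cdot\tilde x)_+$. The network is
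$$f(x)=\frac1N\sum_{j=1}^N a_j\,\phi_{u_j}(x),\qquad \theta_j=(a_j,u_j)\in\mathbb R^d\times\mathbb R^{d+1}.$$
The width $N$ is even. For $j\le N/2$, we draw $a_j,w_j$ uniformly on the unit sphere and $b_j$ uniformly in $[-1,1]$, all independently. Neuron $j+N/2$ starts at $(-a_j,u_j)$, so that $f=0$ initially.

**Losses.** Let $\hat{\mathbb E}$ average over a uniform index $i$ and over $z\sim\gamma$, and put $X=x_i+\sigma z$. We use the noise-prediction loss, for which $f/\sigma$ estimates the score:
$$L=\tfrac12\hat{\mathbb E}\,|f(X)+z|^2 .$$
The validation loss $L_{\rm val}$ replaces $x_i$ by a fresh point. For fixed $\delta,\varepsilon\in(0,1)$, define
$$\tau_{\rm mem}=\inf\{\tau:L_{\rm val}-L\ge\delta\},\qquad \tau_{\rm fit}=\inf\{\tau:L(\tau)\le\varepsilon L(0)\}.$$
The first is the loss-gap definition of Favero et al. The second requires the scorelets to be learned.

**Dynamics.** The *full flow* is the mean-field gradient flow $\dot\theta_j=-N\nabla_{\theta_j}L$. The *radial flow* keeps only the component of this velocity along $\theta_j$.

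**Conventions.** Put $\ell=d\log P$. We write $A\lesssim B$ if $A\le\ell^CB$ for an absolute constant $C$. We assume $3\le d\le P^{1/C_*}$, with $C_*$ an absolute constant so large that every power of $\ell$ below is at most $P^{1/100}$ for large $P$. "With high probability" (w.h.p.) refers to the data and the initialization as $P\to\infty$.

## 3 Theoretical Analysis: A Growth Rate Set by Discrepancy

**Theorem 1 (onset).** *Let $d\ge20$ and $N\ge P^2$. W.h.p., the full flow satisfies*
$$\frac{P^{1/2}}{\sigma}\ \lesssim\ \tau_{\rm mem}\ \lesssim\ \frac{P^{1/2+8/(d-3)}}{\sigma}\qquad\text{for all }\sigma\le\sigma_0 .$$
*Here $\sigma_0>0$ depends on the data, but not on the width or the initialization.*

For $d\ge\log P$, the two sides agree up to powers of $\ell$.

**Theorem 2 (speed limit and complete fit).** *Let $\sigma\le P^{-4}$. The following hold w.h.p.*

*(a) For both flows and every width,*
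$$\tau_{\rm mem}\gtrsim \frac{P^{1/2}}{\sigma},\qquad \tau_{\rm fit}\gtrsim \frac{P^{1/2}\log(1/\sigma)}{\sigma}.$$
*If $d$ is fixed, $P^{1/2}$ can be replaced by $P^{1/2+1/(2d)}$.*

*(b) For the radial flow with $N\ge P^5$,*
$$\tau_{\rm fit}\lesssim \frac{P^{1/2+1/(2d)}\log(1/\sigma)}{\sigma}.$$

The rest of this section describes the mechanism informally. The proofs are in Appendices A–E.

**The reward for contraction.** Gaussian integration by parts gives
$$L=\tfrac d2+\sigma\,\hat{\mathbb E}\operatorname{div}f(X)+\tfrac12\hat{\mathbb E}|f(X)|^2 .$$
At low noise, the last term holds $f$ near zero on the training set, and the middle term rewards contraction there. Attach a multiplier $c_i\in\mathbb R^d$ to each constraint $f(x_i)=0$. A neuron then earns $-\sigma\,a\cdot D_c(u)$, where
$$D_c(u)=\frac1P\sum_{i=1}^P\Big[w\,\mathbf 1(u\cdot\tilde x_i>0)+c_i\,\phi_u(x_i)\Big].\tag{1}$$
The first term counts training points in a half-space. The second is continuous in $u$ and can cancel this count only in part. The best reward per unit weight is thus $\sigma$ times the discrepancy $\inf_c\sup_{|u|=1}|D_c(u)|$. In fixed dimension this has order $P^{-1/2-1/(2d)}$, up to logarithms.

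**From reward to growth.** The network is homogeneous of degree two, so a neuron's reward per unit weight is also its exponential growth rate. This gives the lower bounds. Scorelets have slope $1/\sigma$, so fitting them takes about $\log(1/\sigma)$ doublings.

**Dry friction.** For the upper bound, we must exclude that the neurons drift to places where $D_c$ is small. A kink that crosses a training point feels a force of order $1/P$ over a distance $\sigma$, and dissipates an energy of order $\sigma/P$. The energy cost of motion is therefore *linear* in the distance. If the loss had hardly decreased, most kinks would still be near their initial positions, where the discrepancy forces a large gradient. So the network must acquire a definite reward per unit weight. A monotonicity argument shows that it keeps this reward as it grows.

## 4 Related Work

**Memorization times.** Bonnaire et al. (2025) derive a time linear in $P$ for random features, and Favero et al. (2025) for isotropic kernels. Latourelle-Vigeant et al. (2026) and Urfin et al. (2026) analyze lazy training in high dimension, and also find overfitting on a time scale linear in $P$. The former show that copying by the sampler can come much later. Beyond kernels, arXiv:2612.49947 establishes a transition from generalization to memorization for a softmax network. Montanari and Urbani (2025) relate overfitting to slow weight growth in supervised learning. We know of no earlier sublinear memorization law for gradient flow on a feature-learning denoiser.

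**Shallow ReLU networks.** Zeno et al. (2023) describe minimum-norm denoisers in one dimension and for special configurations. Wu et al. (2025) show, in one dimension, that large steps prevent stable convergence to the empirical score. Both concern the end point of training. Bubeck et al. (2020) obtain the scale $\sqrt P$ for the total weight needed to memorize labels. The sticking of kinks at data points appears in Maennel et al. (2018) and Williams et al. (2019).

**Tools.** The exponent $\frac12+\frac1{2d}$ is that of classical half-space discrepancy (Alexander, 1990; Matoušek, 1995). Appendix C adapts the finite-difference method of Chazelle et al. (1995). Lemma 1 uses Stein control variates with sample splitting, as in Oates et al. (2017). Our monotone ratio is modeled on the normalized margin of Lyu and Li (2020). The mirror-descent view of the radial flow is standard; see Chizat (2022).

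## 5 Conclusion

In a feature-learning ReLU denoiser at low noise, memorization is an exponential instability. Its onset time grows roughly as $\sqrt P$.

The results have several limits. They concern gradient-flow time and losses at one noise level, and do not count discrete steps or copies made by a sampler. The powers of $\ell$ are not optimized, so the theorems contradict the extrapolation of the measurements of Favero et al., but say nothing at the sizes they simulated. The threshold $\sigma_0$ in Theorem 1 is not explicit. At $\tau_{\rm mem}$, the gap comes from the rise of the validation loss, and we bound $\tau_{\rm fit}$ from above only for the radial flow. We conjecture that the full flow has exponent $\frac12+\frac1{2d}$ for both times.

## Appendix A. Preliminaries

**The sample.** Let $\hat\gamma$ be the empirical measure, $H_u=\{x:u\cdot\tilde x>0\}$, and $\|c\|^2=P^{-1}\sum_i|c_i|^2$. W.h.p., $|\tilde x_i|\le R:=C\sqrt\ell$ for all $i$.

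Slabs and symmetric differences of two half-spaces form a class of VC dimension $O(d)$. By the relative VC inequalities (Boucheron et al., 2005, §5.1), w.h.p. every such set $A$ satisfies
$$\hat\gamma(A)\le2\gamma(A)+C\ell/P,\qquad \gamma(A)\le2\hat\gamma(A)+C\ell/P.\tag{2}$$
We work on these events. Put $F_\varsigma(u)=\hat{\mathbb E}\,\mathbf 1(x_i+\varsigma z\in H_u)$. Applying (2) to the slab $\{|u\cdot\tilde x|\le\varsigma|w\cdot z|\}$ gives, for $w\neq0$,
$$|F_\varsigma(u)-F_0(u)|\lesssim1/P\qquad(\varsigma\le1/P).\tag{3}$$

**Energy identities.** Define
$$I=-\hat{\mathbb E}\,z\cdot f(X)=-\frac\sigma N\sum_j(a_j\cdot w_j)F_\sigma(u_j),\qquad Q=\hat{\mathbb E}|f(X)|^2,$$
$$G=\tfrac d2-L=I-\tfrac12Q,\qquad M=\frac1{2N}\sum_j|\theta_j|^2,\qquad \bar M=M(0)+2\int_0^\tau G .$$
Then $G(0)=0$ and $1\le M(0)\le\frac32$. Since $I$ and $Q$ are homogeneous of degrees 2 and 4, both flows satisfy
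$$\dot G=\frac1N\sum_j|\dot\theta_j|^2,\qquad \dot M=2G-Q,\qquad \dot M^2\le2M\dot G.\tag{4}$$
The last relation is Cauchy–Schwarz. It follows that
$$0\le G\le I\le\sigma M,\qquad Q\le2\sigma M,\qquad \max(1,M)\le\bar M\le\tfrac32e^{2\sigma\tau}.\tag{5}$$
The gradient is locally Lipschitz wherever all $u_j\ne0$. The full flow conserves $|u_j|^2-|a_j|^2=b_j(0)^2>0$, and the radial flow only rescales neurons. Both flows therefore exist uniquely for all time.

Write $\|f\|_{\rm val}^2=\mathbb E|f(x+\sigma z)|^2$ with $x\sim\gamma$. The validation analogue of $I$ also has modulus at most $\sigma M$, so
$$\big|L_{\rm val}-L-\tfrac12\|f\|_{\rm val}^2\big|\le2\sigma M.\tag{6}$$

## Appendix B. The speed limit

**Lemma 1.** *W.h.p. there is $c$ with $\|c\|\lesssim P^{4/3}$ such that $|D_c(u)|\le\Lambda|u|$ for all $u$, where $\Lambda=\ell^CP^{-1/2}$. For fixed $d$, one can take $\Lambda=\ell^CP^{-1/2-1/(2d)}$.*

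*Proof.* For the first claim take $c_i=-x_i$. Stein's identity gives $\mathbb ED_c(u)=0$. Each coordinate of $D_c(u)$ is therefore a combination, with the entries of $u$ as coefficients, of terms $(\hat\gamma-\gamma)(g\mathbf 1_{H_u})$. Each $g$ is a fixed polynomial of bounded $L^2(\gamma)$ norm. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected supremum of each term by $C\sqrt{d/P}$. Markov's inequality gives the claim.

Now fix $d$ and let constants depend on it. Split the indices into halves $J_1,J_2$. We interpolate $\phi_u$ on $J_2$ and apply Stein's identity to the remainder on $J_1$.

Take a smooth $\chi\ge0$ supported in $[-1,1]^d$ with $\sum_{n\in\mathbb Z^d}\chi(x-n)=1$. Let $\gamma_n^-$ and $\gamma_n^+$ be the minimum and maximum of the Gaussian density on $n+[-3,3]^d$, and set
$$h_n=\big(\log^2P/(P\gamma_n^-)\big)^{1/d}.$$
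For $h_n\le1$ and $k\in\mathbb Z^d$, consider the nonzero functions $\chi_{nk}(x)=\chi(x-n)\chi(x/h_n-k)$. There are $O(P)$ of them, with boundedly overlapping supports. Each is supported in the cube $C_{nk}=h_n(k+[-1,1]^d)\subset n+[-3,3]^d$.

A ball in $C_{nk}$ with radius a fixed multiple of $h_n$ misses $J_2$ with probability $e^{-\Omega(\log^2P)}$. So w.h.p. each cube contains $d+1$ points of $J_2$ that form a uniformly nondegenerate simplex of size $h_n$. Let $\Pi_{nk}$ be affine interpolation at those points. Condition on $J_2$, take $|u|=1$, and put
$$\mathcal R_u=\phi_u-\sum_{n,k}\chi_{nk}\Pi_{nk}\phi_u=\sum_{n,k}\chi_{nk}(\phi_u-\Pi_{nk}\phi_u)+\sum_{h_n>1}\chi(\cdot-n)\phi_u .$$
A term of the first sum on the right vanishes unless $\partial H_u$ meets its cube. In that case its value is $O(h_n)$ and its gradient is $O(1)$. For each $n$, these cubes have total volume $O(h_n)$.

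Hence $Y_u=\nabla\mathcal R_u-x\mathcal R_u$ is centered under $\gamma$, satisfies $|Y_u|\le C(1+|x|^2)$, and has
$$\mathbb E|Y_u|^2\le C\sum_n(1+|n|)^4\gamma_n^+h_n\lesssim P^{-1/d}.$$
The series converges because $d>1$. Truncate at $|x|\le\log P$, which changes the mean by $e^{-\Omega(\log^2P)}$. Bernstein's inequality then gives, w.h.p.,
$$\Big|\sum_{i\in J_1}Y_u(x_i)\Big|\lesssim P^{1/2-1/(2d)}$$
for every $u$ in a $P^{-2}$-net of the sphere.

By construction, $Y_u(x_i)=w\mathbf 1(x_i\in H_u)+\sum_kc_{ik}\phi_u(x_k)$. The coefficients do not depend on $u$, and $\sum_k|c_{ik}|\lesssim P^{1/d}$. Moving $u$ to the net changes $\lesssim1$ indicators, by (2), and changes the rest of the sum by $o(1)$. So the bound holds for all unit $u$. Exchange $J_1$ and $J_2$, add the two sums, and set $c_k=\sum_ic_{ik}$. ∎

**Proof of Theorem 2(a).** Put $u^z=(w,b+\sigma w\cdot z)$, so that $\mathbb E|u^z|\le2|u|$. By (1),
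$$\frac1N\sum_ja_j\cdot\mathbb E D_c(u_j^z)=-I/\sigma+\hat{\mathbb E}\,c_i\cdot f(X).$$
Thus $I\le\sigma(2\Lambda M+\|c\|\sqrt Q)$. Since $\sigma\le P^{-4}$ implies $\sigma\|c\|^2\le\Lambda$,
$$G\le2\sigma\Lambda M+\tfrac12\sigma^2\|c\|^2\le3\sigma\Lambda\bar M .$$
Grönwall's inequality gives $\bar M\le\frac32e^{6\sigma\Lambda\tau}$ and $G\le5\sigma\Lambda e^{6\sigma\Lambda\tau}$. Fitting requires $G\ge(1-\varepsilon)d/2$, so $\tau_{\rm fit}\ge\log(1/\sigma)/(6\sigma\Lambda)$.

Next let $t=\sigma\Lambda\tau\le1$. By (4), $N^{-1}\sum_j|\theta_j(\tau)-\theta_j(0)|^2\le\tau G\le Ct$. Since $f$ starts at zero,
$$\|f\|_{\rm val}\le\frac2N\sum_j\big(|a_j-a_j(0)||u_j|+|u_j-u_j(0)|\big)\le C\sqrt t .$$
By (6), $\tau_{\rm mem}\ge\delta/(C\sigma\Lambda)$. This also proves the lower bound in Theorem 1. ∎

## Appendix C. The discrepancy cannot be cancelled

Let $\nu$ be the law of $u_j(0)$, and write $s_i=u\cdot\tilde x_i$. For $e_i\in\mathbb R^d$ and $c_i\in\mathbb R$, consider
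$$\mathcal D(u)=\sum_i\big[(e_i\cdot w)\mathbf 1(s_i>0)+c_i(s_i)_+\big].\tag{7}$$
We filter this function so that its summands become almost orthogonal.

**A smooth measure.** Set $m=\lceil\log^2P\rceil$ and $K=8m(d+1)$. Let $\pi$ be the density of $(\omega,0)+\xi_1+\dots+\xi_{2m}$. The summands are independent, $\omega$ is uniform on the unit sphere of $\mathbb R^d$, and each $\xi_k$ is uniform in the ball of radius $1/(8m)$ in $\mathbb R^{d+1}$.

On the support of $\pi$, we have $\frac34\le|w|\le|u|\le\frac54$ and $|b|\le\frac14$. Placing one derivative on each convolution factor shows that
$$\text{derivatives of }\pi\text{ of order }k\le2m\text{ along unit vectors have total variation at most }K^k.\tag{8}$$
In particular $\int\sup_b\pi\,dw\le K$. Since $\pi$ is invariant under rotations of $w$, the law of $(w,b+t)/|w|$ has density at most $3K$ relative to $\nu$ whenever $|t|\le\frac14$.

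**A filter.** Let $\Delta g(s)=\frac14(2g(s)-g(s-1)-g(s+1))$ and $\psi=\Delta^m(\cdot)_+$. The function $\Delta(\cdot)_+$ is $-\frac14$ times the unit tent. Hence $\psi$ is supported in $[-m,m]$, and $|\psi|,|\psi'|\le1$. Its Fourier transform has modulus $\sin^{2m}(k/2)/k^2$. Applying Plancherel's theorem near the first maximum of the sine gives $\int\psi^2,\int\psi'^2\gtrsim1$.

Apply $\Delta^m$ to $\mathcal D$ in the variable $b$, with step $\rho\le1/(4m)$. The result is
$$W=\sum_iV_i,\qquad V_i=(e_i\cdot w)\psi'(s_i/\rho)+\rho c_i\psi(s_i/\rho).$$
We have $|W(u)|\le\max_{|k|\le m}|\mathcal D(w,b+k\rho)|$, and $\mathcal D$ is homogeneous. Therefore
$$\mathbb E_\pi\min(W^2,t)\lesssim\mathbb E_\nu\min(\mathcal D^2,t)\qquad(0<t\le\infty).\tag{9}$$

**Lemma 2.** *Let $\rho\le\ell^{-C_0}$ for a large absolute $C_0$, and put $t_i^2=|e_i|^2+\rho^2c_i^2$.*

*(a) $\mathbb E_\pi V_i^2\gtrsim\rho t_i^2$ and $\mathbb E_\pi V_i^4\lesssim\rho t_i^4$.*

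*(b) Let $k\le3$. If $\tilde x_i$ is at distance at least $K\rho$ from the span of $\tilde x_{i_1},\dots,\tilde x_{i_k}$, then*
$$|\mathbb E_\pi V_iV_{i_1}\cdots V_{i_k}|\le2^{-m}\,t_it_{i_1}\cdots t_{i_k}.$$

*Proof.* (a) We have $|V_i|\le2t_i$, and $V_i$ vanishes outside $\{|s_i|\le m\rho\}$. This event has probability at most $2Km\rho$, which bounds the fourth moment.

The density of $s_i$ is a convolution of symmetric unimodal densities, because $d\ge3$. It is therefore largest at zero. It is supported in $[-2R,2R]$, and it is $K^2$-Lipschitz by (8). Hence it is at least $1/(8R)$ on $[-m\rho,m\rho]$. It follows that $\mathbb E\psi^2\gtrsim\rho$ and $\mathbb E\psi'^2\gtrsim\rho$, with both functions evaluated at $s_i/\rho$.

For a unit vector $e$, (8) gives $\pi(|e\cdot w|\le\eta,\ |s_i|\le m\rho)\le4K^2m\rho\eta$. Taking $\eta=\ell^{-C}$ yields $\mathbb E(e\cdot w)^2\psi'^2\gtrsim\rho$. Finally, integration by parts in $b$ gives
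$$|\mathbb E(e\cdot w)\psi\psi'|=\frac\rho2\Big|\int(e\cdot w)\psi^2\,\partial_b\pi\Big|\le2K^2m\rho^2 .$$
This cross term is negligible when $C_0$ is large.

(b) Choose $v$ orthogonal to $\tilde x_{i_1},\dots,\tilde x_{i_k}$, with $v\cdot\tilde x_i=\rho$ and $|v|\le1/K$. Translation by $v$ increases $s_i/\rho$ by one and fixes the other arguments.

Expand the product into at most 16 terms. Up to a coefficient bounded by $t_it_{i_1}\cdots t_{i_k}$, each has the form $\int p\,\pi\,\Delta_v^{m-1}g$. Here $|g|\le1$, $p$ is a product of at most four unit linear forms in $w$, and $\Delta_v$ is $\Delta$ with step $v$. Move the differences onto $p\pi$. By (8) and Leibniz's rule, the integral has modulus at most
$$4^{1-m}\|\partial_v^{2m-2}(p\pi)\|_{\rm TV}\le Cm^44^{-m}.\qquad∎$$

Call neuron $j$ *aligned* if $|a_j(0)\cdot w_j(0)|\ge1/(2\sqrt d)$. This event has probability at least $\frac12$ and is independent of $u_j(0)$. For $c\in\mathbb R^P$, let $D^1_c$ denote the first coordinate of (1), with scalar multipliers $c_i$.

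**Lemma 3.** *Let $d\ge20$, $N\ge P^2$ and $\rho=P^{-4/(d-3)}\ell^{-C_1}$, for a large absolute $C_1$. Put $\kappa_c^2=\rho(1+\rho^2\|c\|^2)/P$. W.h.p., simultaneously for all $c\in\mathbb R^P$,*
$$\frac1N\sum_{j\text{ aligned}}\min\Big(\frac{D^1_c(u_j(0))^2}{\kappa_c^2},\frac1\rho\Big)\gtrsim1 .$$

*Proof.* The distance from $x_i$ to the span of three other points has the $\chi_{d-3}$ law. It is less than $h$ with probability at most $h^{d-3}$. So w.h.p. all these distances exceed $P^{-4/(d-3)}/\ell\ge K\rho$. The same then holds for the points $\tilde x_i$.

Take $\mathcal D=D_c^1$, so that $\kappa_c^2=\rho\sum_it_i^2$. In the expansions of $W^2$ and $W^4$, Lemma 2(b) applies to every term in which some index occurs exactly once. These terms are negligible, because $2^{-m}$ is smaller than any power of $1/P$. Lemma 2(a) and Cauchy–Schwarz handle the others:
$$\mathbb E_\pi W^2\gtrsim\kappa_c^2,\qquad\mathbb E_\pi W^4\lesssim\kappa_c^4/\rho .$$
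Use $\min(W^2,t)\ge W^2-W^4/t$ with $t=\ell^C\kappa_c^2/\rho$. Lowering $t$ to $\kappa_c^2/\rho$ costs at most a factor $\ell^C$. By (9),
$$\mathbb E_\nu\min\big((D^1_c)^2/\kappa_c^2,\,1/\rho\big)\gtrsim1.$$

For fixed $c$, Chernoff's bound on the neurons $j\le N/2$ gives the claim with failure probability $\exp(-N\rho\ell^{-C})$. Each summand depends on $c$ only through the direction of $(1,\rho c/\sqrt P)\in\mathbb R^{P+1}$, and is $P^C$-Lipschitz in that direction. A union bound over a net of size $e^{CP\log P}$ completes the proof. ∎

## Appendix D. Onset of memorization under the full flow

We work on $0\le\tau\le P/\sigma$. In this appendix, constants in $O(\cdot)$ may depend on the data, but not on $N$, $\sigma$ or the initialization. By (5), $M=O(1)$ and $G,Q=O(\sigma)$. We take $\sigma\le P^{-4}$ so small that $Q\le P^{-4}$.

### D.1 Friction

Put $T=\sqrt P/\sigma$ and
$$E_j=\frac1\sigma\int_0^T|\dot\theta_j|^2d\tau,\qquad\lambda=\frac1N\sum_jE_j=\frac{G(T)}\sigma .$$
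Call neuron $j$ *calm* if $\sqrt PE_j\le1/(400d)$. The fraction of neurons that are not calm is $\lesssim\sqrt P\lambda$. Write $\bar u=u/|w|$.

**Lemma 4.** *If $j$ is aligned and calm, then for all $\tau\le T$,*
$$\hat\gamma\big(H_{u_j(\tau)}\triangle H_{u_j(0)}\big)+|\bar u_j(\tau)-u_j(0)|\lesssim E_j+1/P .$$

*Proof.* Drop the index $j$. By Cauchy–Schwarz, $|\theta(\tau)-\theta(0)|\le1/(20\sqrt d)$. So $|a|,|w|\in[0.9,1.1]$ and $|a\cdot w|/|w|\ge1/(4\sqrt d)$ on $[0,T]$.

Let $\bar s_i=\bar u\cdot\tilde x_i$, and let $\varphi$ be the standard normal density. The bias obeys
$$\dot b=-\frac{a\cdot w}{|w|}\,\frac1P\sum_i\varphi(\bar s_i/\sigma)-\hat{\mathbb E}\big[a\cdot f(X)\mathbf 1(X\in H_u)\big].$$
The terms of the sum share one sign, and the last term has modulus at most $2P^{-2}$. Hence $|\dot b|\gtrsim P^{-1}\#\{i:|\bar s_i|\le\sigma\}$. Also $|\dot{\bar s}_i|\lesssim|\dot\theta|$. Therefore
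$$\sigma E\ge\int_0^T|\dot b||\dot\theta|\gtrsim\frac1P\sum_i\int_0^T\mathbf 1(|\bar s_i|\le\sigma)\,|\dot{\bar s}_i| .$$
Each point that changes side and has $|\bar s_i(0)|>\sigma$ contributes at least $\sigma$ to the sum. By (2), only $\lesssim1$ points have $|\bar s_i(0)|\le\sigma$. This bounds the first term in the lemma.

The second bound follows from (2) and the inequality $|u-u'|\le C\gamma(H_u\triangle H_{u'})$. This inequality holds for unit normals at angle $\alpha\le1$ and $|b|,|b'|\le2$. To see it, work in the plane of the normals. Along the line $\partial H_u$, the function $u'\cdot\tilde x$ equals $b'-b\cos\alpha+t\sin\alpha$. Its modulus is at least $|u-u'|/C$ for all $t\in[1,2]$ or for all $t\in[-2,-1]$. The symmetric difference contains a strip of that width along this segment. ∎

### D.2 The initial reward

**Lemma 5.** *On the event of Lemma 3, $\lambda\gtrsim\rho^2/\sqrt P$.*

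*Proof.* Choose a time $\tau\le T$ at which $\dot G\le G(T)/T=\sigma^2\lambda/\sqrt P$. At that time, set $c_i=\sigma^{-1}\mathbb E_zf_1(x_i+\sigma z)$, where $f_1$ is the first output. For a calm neuron,
$$\dot a_{j,1}=-\sigma w_{j,1}F_\sigma(u_j)-\hat{\mathbb E}[f_1(X)\phi_{u_j}(X)].$$
Replacing $\phi_{u_j}(X)$ by $\phi_{u_j}(x_i)$ costs at most $2\sigma\sqrt Q$. With (3), this gives $|\dot a_{j,1}/\sigma+D_c^1(u_j(\tau))|\lesssim1/P$. If the neuron is also aligned, Lemma 4 yields
$$|D^1_c(u_j(0))|\lesssim|\dot a_j|/\sigma+(E_j+1/P)(1+\|c\|).$$
Insert this into Lemma 3. We use
$$\kappa_c^2\ge\rho/P,\qquad1+\|c\|\le2\kappa_c\sqrt P\rho^{-3/2},\qquad\min\big((x+y)^2,t\big)\le2x^2+2y\sqrt t\quad(x,y\ge0).$$
Each neuron that is not calm contributes at most $1/\rho$. We obtain
$$1\lesssim\frac{\lambda\sqrt P}{\rho}+\frac{(\lambda+1/P)\sqrt P}{\rho^2}+\frac{\lambda\sqrt P}{\rho}.$$
For $d\ge20$ we have $\rho^2\sqrt P\gtrsim P^{1/34}$, so the contribution of $1/P$ can be absorbed on the left. ∎

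### D.3 The output stays small on the training set

The bound $Q=O(\sigma)$ would still allow $Q$ to stop the growth of $M$ in (4). The next lemma excludes this, even if the tangent kernel degenerates.

**Lemma 6.** *As $\sigma\to0$, $\int_0^{P/\sigma}Q\,d\tau\to0$, uniformly in the width and the initialization.*

*Proof.* Fix a time and let $\zeta=\sigma\log(1/\sigma)$. Give neuron $j$ the type $\alpha_j=(A_j,Z_j)$, where
$$A_j=\{i:u_j\cdot\tilde x_i>\zeta|u_j|\},\qquad Z_j=\{i:|u_j\cdot\tilde x_i|\le\zeta|u_j|\}.$$
For a type $\alpha=(A,Z)$, let $U_\alpha=\mathbb R^d\times\{\tilde x_i:i\in Z\}^\perp$. Let $\theta'_j=(a_j,u_j')$ be the projection of $\theta_j$ onto $U_{\alpha_j}$. There are finitely many types, so $|\theta_j-\theta_j'|=O(\zeta|\theta_j|)$. Define
$$g_i=\frac1N\sum_{j:\,i\in A_j}a_j(u_j'\cdot\tilde x_i),\qquad Q_0=\frac1P\sum_i|g_i|^2 .$$
Then $f(x_i+\sigma z)=g_i+O(\zeta+\sigma|z|)$, and hence $Q\le2Q_0+O(\zeta^2)$.

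With the types held fixed, $Q_0$ is a polynomial on $\prod_jU_{\alpha_j}$. We claim that
$$\operatorname{proj}_{U_{\alpha_j}}\dot\theta_j=-\tfrac N2\nabla_{\theta_j'}Q_0+O(\zeta|\theta_j|).\tag{10}$$
For the $a$-component, this follows from $\dot a_j=-\sigma w_jF_\sigma(u_j)-\hat{\mathbb E}[f(X)\phi_{u_j}(X)]$. For a unit vector $v$ orthogonal to $\{\tilde x_i:i\in Z_j\}$,
$$v\cdot\dot u_j=-\hat{\mathbb E}\big[a_j\cdot(z+f(X))\,(v\cdot\tilde X)\,\mathbf 1(X\in H_{u_j})\big].$$
If $i\in Z_j$, then $v\cdot\tilde X=O(\sigma|z|)$. If $i\notin Z_j$, the indicator equals $\mathbf 1(i\in A_j)$ except with probability at most $e^{-\log^2(1/\sigma)/2}$, and $\mathbb E_z[z\,(v\cdot\tilde X)]=O(\sigma)$. This proves (10).

We now remove the dependence on $N$. The $g_i$ are linear functions of the operators
$$\Sigma_\alpha=\frac1N\sum_{j:\,\alpha_j=\alpha}\theta_j'\theta_j'^\top\quad\text{on }U_\alpha.$$
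Write $\Sigma_\alpha=B_\alpha B_\alpha^\top$ with $B_\alpha$ square. Then $Q_0=q(B)$ for a quartic form $q\ge0$ that depends only on the data, and $|B|^2\le2M=O(1)$. Let $\Gamma_\alpha$ be the symmetric gradient of $Q_0$ in $\Sigma_\alpha$. Then
$$|\nabla q(B)|^2=4\sum_\alpha\operatorname{tr}(\Gamma_\alpha\Sigma_\alpha\Gamma_\alpha)=\frac1N\sum_j|N\nabla_{\theta_j'}Q_0|^2=O(\dot G+\zeta^2).$$

Łojasiewicz's (1965) gradient inequality states that, near each zero of a polynomial $q$, one has $|q|\le C|\nabla q|^{1+\vartheta}$ for some $\vartheta\in(0,1]$. By Euler's identity, our $q$ has no critical points outside its zero set. By compactness, the inequality holds on the whole bounded range of $B$, with $C$ and $\vartheta$ depending only on the data. Thus
$$Q=O\big((\dot G+\zeta^2)^{(1+\vartheta)/2}\big).$$
The average of $\dot G$ over $[0,P/\sigma]$ is $O(\sigma^2)$. Jensen's inequality gives $\int Q=O(\zeta^{1+\vartheta}/\sigma)\to0$. ∎

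### D.4 Proof of the upper bound in Theorem 1

By (4) and (5), for $\tau\ge T$,
$$\frac d{d\tau}\log\frac G{\bar M}\ge\frac{(2G-Q)^2}{2\bar MG}-\frac{2G}{\bar M}\ge-2Q .$$
We have $G(T)=\sigma\lambda$ and $\bar M(T)\le\frac32+2\sqrt P\lambda$. Lemma 5 therefore gives $G(T)/\bar M(T)\ge2\sigma\mu$, where
$$\mu=\ell^{-C}P^{-1/2-8/(d-3)}.$$
By Lemma 6, there is $\sigma_0>0$, depending only on the data, such that for $\sigma\le\sigma_0$ and $T\le\tau\le P/\sigma$,
$$G\ge\sigma\mu\bar M,\qquad\text{and hence}\qquad\bar M(\tau)\ge e^{2\sigma\mu(\tau-T)}.$$

It remains to show that this growth is visible on validation data. Put $\varsigma=1/P$. By (3) and $I\ge G$,
$$-\frac1\varsigma\hat{\mathbb E}\,z\cdot f(x_i+\varsigma z)=-\frac1N\sum_j(a_j\cdot w_j)F_\varsigma(u_j)\ge\Big(\mu-\frac{\ell^C}P\Big)\bar M\ge\frac{\mu\bar M}2 .$$
The density of $\mathcal N(x_i,\varsigma^2\mathrm{Id})$ relative to $\mathcal N(0,(1+\sigma^2)\mathrm{Id})$ is at most $(2P)^de^{|x_i|^2}\le e^{C\ell}$. Cauchy–Schwarz then gives $\|f\|_{\rm val}\ge e^{-C'\ell}\bar M$.

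By (6), the loss gap exceeds $1$ once $\bar M\ge e^{C''\ell}$. This happens by time $T+C''\ell/(\sigma\mu)$, which is less than $P/\sigma$ and is $\lesssim P^{1/2+8/(d-3)}/\sigma$. ∎

## Appendix E. Fitting the scorelets under the radial flow

We prove Theorem 2(b) by constructing a good network and then bounding the time needed to match its loss.

**A quadratic lower bound.** Let $h=P^{-1/d}/\log P$. Call $x_i$ *isolated* if no other training point lies within distance $h$. A ball of radius $r$ has Gaussian measure at most $r^d$. So w.h.p. a fraction $1-o(1)$ of the points are isolated, and all pairwise distances exceed $1/P$. Note also that $\operatorname{dist}(\tilde x_i,\mathbb R\tilde x_k)\ge|x_i-x_k|/R$.

For $\mathcal D$ as in (7), put $\Theta=\sum_i(|e_i|^2+c_i^2)$. Lemma 2 with $\rho=1/(PKR)$, together with (9), gives
$$\mathbb E_\nu\mathcal D^2\gtrsim P^{-3}\Theta.\tag{11}$$
Now take $\rho=h\ell^{-C}$. Expand $W^2$ and discard the square of the sum over non-isolated points. Lemma 2(b) applies to every remaining cross term, and their total is at most $2^{-m}P\Theta$. Absorbing this error by (11), we get
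$$\mathbb E_\nu\mathcal D^2\gtrsim h\sum_{i\text{ isolated}}|e_i|^2.\tag{12}$$

**An interpolant.** Let $\Psi_j=a_j(0)\phi_{u_j(0)}$. Collect its values and Jacobians at the training points in a vector $y_j$, so that $|y_j|^2\lesssim P$. The matrix $\mathbb Ey_jy_j^\top$ is block diagonal over output coordinates, and each block is the quadratic form $d^{-1}\mathbb E_\nu\mathcal D^2$. By (11), $N\ge P^5$ and the matrix Chernoff bound, w.h.p.
$$S:=\frac1N\sum_{j\le N/2}y_jy_j^\top\succeq\tfrac14\mathbb Ey_1y_1^\top .$$
Let $y^*$ prescribe the value $0$ at every point, the Jacobian $-\mathrm{Id}$ at isolated points, and the Jacobian $0$ at the others. By (12) and Cauchy–Schwarz, $(v\cdot y^*)^2\lesssim(P/h)\,v^\top Sv$ for all $v$.

Set $\beta_j=y_j^\top S^{-1}y^*$. Then $g=N^{-1}\sum_{j\le N/2}\beta_j\Psi_j$ has the prescribed values and Jacobians, and
$$\frac1N\sum_j\beta_j^2=y^{*\top}S^{-1}y^*\lesssim P/h .$$
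The first-order Taylor remainder of $\Psi_j(x_i+\sigma z)$ has modulus at most $\sigma|w_j\cdot z|\,\mathbf 1(|u_j\cdot\tilde x_i|\le\sigma|w_j\cdot z|)$. Its mean square over $z$ and $b_j$ is at most $2\sigma^3$. By Cauchy–Schwarz and Markov's inequality, w.h.p.
$$\hat{\mathbb E}\,|g(X)/\sigma-Dg(x_i)z|^2\lesssim\sigma P/h\le P^{-2}.$$
Hence $f^*=g/\sigma$ has $L(f^*)\le\varepsilon d/4$ for large $P$.

**Mirror descent.** Under the radial flow, $\theta_j=\sqrt{r_j}\,\theta_j(0)$ and $f=N^{-1}\sum_jr_j\Psi_j$, where
$$\dot r_j=-\frac{4r_j}{|\theta_j(0)|^2}\,\hat{\mathbb E}\big[(f(X)+z)\cdot\Psi_j(X)\big],\qquad r_j(0)=1 .$$
Since $\Psi_{j+N/2}=-\Psi_j$, we can write $f^*=N^{-1}\sum_jr_j^*\Psi_j$ with $r_j^*\ge0$. The root mean square of the $r_j^*$ is at most $A:=\ell^C\sqrt{P/h}/\sigma$. Define
$$\mathcal H=\frac1{4N}\sum_j|\theta_j(0)|^2\Big(r_j^*\log\frac{r_j^*}{r_j}-r_j^*+r_j\Big)\ge0 .$$
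By convexity of $L$ in $f$,
$$\dot{\mathcal H}=\hat{\mathbb E}\big[(f+z)\cdot(f^*-f)\big]\le L(f^*)-L(f).$$
The inequality $r\log r\le r\log A+r^2/A$ gives $\mathcal H(0)\le3A\log A$. Since $L$ decreases along the flow,
$$L(\tau)\le\frac{\varepsilon d}4+\frac{3A\log A}{\tau}.$$
Finally, $L(0)=d/2$ and $\log A\le2\log(1/\sigma)$. Therefore $\tau_{\rm fit}\lesssim P^{1/2+1/(2d)}\log(1/\sigma)/\sigma$. ∎
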